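\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\Ptwo}{\mathcal P_2}
\newcommand{\Risk}{\mathcal R}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Why does a constraint penalty trade bias for variance\\ in flow matching? A short proof}
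\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint penalty may help or harm a flow matching model. For affine velocity fields and affine constraints on a Hilbert space, Kunkel, Gonz\'alez-Sanz and Langer computed the penalised estimator and showed that it lowers the expected squared $2$-Wasserstein error if and only if it saves more variance than it adds squared bias. We give a shorter proof of their theorem under the same assumptions. Training paths and model trajectories are both straight lines, so the endpoint error seen by the penalty is a multiple of the velocity error seen by the loss. The penalty therefore only changes the inner product of the regression, and the fitted location is a projection of the sample mean. The identity behind this argument also shortens the proof of their result for fixed feature models.
\end{abstract}

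\section{Introduction}\label{sec:intro}
Scientific data often obey equations that are known before any sample is drawn. Flow matching \citep{lipman,liu}, which generates samples by integrating a learned velocity field, makes no direct use of such knowledge. Physics-informed generative models supply it during training: they predict a finished sample from a noisy one and pay a penalty when the prediction violates the equations \citep{bastek}.

Whether this brings the generated distribution closer to the target is a statistical question. The main theorem of \citet[Theorem~4.3]{kgl} answers it exactly for an affine model. The objective couples a regression loss to the solution of a differential equation, and yet the answer has the form of a classical comparison between two linear estimators. This suggests the question addressed here: \emph{can one see directly that the penalised problem is a single linear regression?}

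\paragraph{Problem formulation.}
Let $Y_1,\ldots,Y_n$ be drawn independently from a distribution $\nu$ on a Hilbert space $\Hs$, and let $R$ be a known residual that vanishes $\nu$-almost surely. The field $\widehat u_{n,\lambda}$ minimises $F_n+\lambda J_n$ over a given class, where $F_n$ is the flow matching loss, $J_n$ is the mean squared residual of the predicted endpoints and $\lambda\ge0$. With $P^u$ the law generated by a field $u$, the task is to decide when the risk
\[
 \Risk_n(\lambda)\coloneqq\E\,W_2^2\big(P^{\widehat u_{n,\lambda}},\nu\big)
\]
is smaller than $\Risk_n(0)$.

\paragraph{Our contributions.}
The three theorems stated below are due to \citet{kgl}. Our contribution lies in the proofs.
\begin{enumerate}
\item \textbf{A short proof of the exact comparison.} We prove the main theorem in full (Theorem~\ref{thm:main}). The original proof, the only earlier one we know, verifies a formula for the flow between two arbitrary times and evaluates the penalty and the loss separately. It then differentiates their sum, solves the normal equation and checks that the solution is a global minimiser. We replace these steps by one observation: along straight lines, the penalty is a reweighting of the loss. The estimator is then read off as a weighted least-squares fit. The final passage from the estimator to its risk is classical and is in substance the same as theirs.
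\item \textbf{One identity for two models.} Proposition~\ref{prop:identity} writes the objective as a reweighted loss plus a correlation between the velocity error and the noise. The correlation vanishes in the affine model. For fixed features it is the source of the improvement, and we obtain a short proof of that result too (Theorem~\ref{thm:features}). The geometric bounds of Theorem~\ref{thm:geometry} are included to keep this extension self-contained.
\end{enumerate}

\paragraph{Related literature.}
The straight conditional paths come from \citet{lipman}, and \citet{kerrigan} extend flow matching to function spaces. That one Euler step integrates a straight flow exactly is a central idea of \citet{liu}. The proportionality between the velocity error and the error of the one-step prediction is standard in the denoising view of flow matching; see \citet[Appendix~A.1]{martin}.

Closest to our argument, \citet{bien} penalise the prediction error of a diffusion model weighted by the Jacobian of the residual. They note that for linear equations this agrees, up to normalisation, with the usual residual penalty. Proposition~\ref{prop:identity} is the flow matching form of that remark, with an extra term caused by the terminal noise. What we add is that in the affine class it applies to the exact flow and the extra term is zero.

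On the statistical side, the estimator has the form of the mixed estimator of \citet{theil}, and \citet{wallace} compares restricted and unrestricted least squares by their mean squared error. The separation of the means in the $2$-Wasserstein distance is found in \citet[Section~8]{bickel}. We reprove it where it is used.

\paragraph{Outline.}
Section~\ref{sec:fm} sets up the objective and states the identity. Section~\ref{sec:affine} contains the main theorem, and Sections~\ref{sec:geometry} and~\ref{sec:features} contain the two companion results. Proofs are collected in the appendix. The main theorem needs only Appendices~\ref{app:fm} and~\ref{app:affine}.

\paragraph{Notation.}
Hilbert spaces are real and separable, $A^*$ is the adjoint of $A$, and $\ip{C,D}_\HS=\Tr(C^*D)$. The Borel probability measures on $\Hs$ with finite second moment form $\Ptwo(\Hs)$. We write $W_2^2(P,\nu)$ for the infimum of $\E\norm{X-Y}^2$ over all couplings of $X\sim P$ and $Y\sim\nu$. The mean and covariance operator of $\nu$ are $m_\nu$ and $\Sigma_\nu$, and $\bar Y_n$ is the sample mean. The symbol $\doteq$ denotes equality up to a finite additive term that does not depend on the velocity field.

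\section{Penalised flow matching along straight lines}\label{sec:fm}
We describe the setting of \citet{kgl} and then express the objective through the velocity error alone.

\paragraph{Training paths.}
Fix $\smin\in(0,1)$ and put $\sigma'\coloneqq\smin-1$ and $\sigma_t\coloneqq1+t\sigma'$ for $t\in[0,1]$. For any $y,z\in\Hs$, the line $x_t=ty+\sigma_tz$ has the constant velocity
\begin{equation}\label{eq:line}
 \dot x=y+\sigma'z=\frac{\sigma'x_t+y}{\sigma_t}.
\end{equation}
Let $\nu\in\Ptwo(\Hs)$, and let $Z$ be a centred, square-integrable noise in $\Hs$. Let the time $T$ have an almost everywhere positive density on $[0,1]$, and let the index $I$ be uniform on $\{1,\ldots,n\}$. The variables $Z,T,I,Y_1,\ldots,Y_n$ are independent, and $\E_n$ denotes expectation given the observations. The training path is the line $X_t\coloneqq tY_I+\sigma_tZ$, with velocity $\dot X$.

\paragraph{Velocity fields.}
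Both hypothesis classes below arise by replacing $y$ in \eqref{eq:line} with a Lipschitz function $g\colon\Hs\to\Hs$ of the state:
\begin{equation}\label{eq:field}
 u_t(x)=\frac{\sigma'x+g(x)}{\sigma_t}
 =\frac{\sigma'}{\sigma_t}x+\Big(1-t\frac{\sigma'}{\sigma_t}\Big)g(x).
\end{equation}
Such a field is Lipschitz in $x$ uniformly in $t$, so it has a unique trajectory through each $(t,x)$. We denote the position of this trajectory at time $s$ by $\Phi^u_{t\to s}(x)$. The generated law is $P^u\coloneqq\Law(\Phi^u_{0\to1}(Z))\in\Ptwo(\Hs)$.

\paragraph{Training objective.}
We consider affine constraints that the data satisfy.
\begin{assumption}\label{ass:residual}
We have $R(x)=Ax-f$ for a bounded linear operator $A$ from $\Hs$ to a Hilbert space $\mathcal Y$ and some $f\in\mathcal Y$, and $R=0$ holds $\nu$-almost surely.
\end{assumption}
The flow matching loss, the endpoint penalty and its one-step Euler version are
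\begin{align*}
 F_n(u)&\coloneqq\E_n\norm[\big]{u_T(X_T)-\E_n[\dot X\mid T,X_T]}^2,\\
 J_n(u)&\coloneqq\E_n\norm[\big]{R\big(\Phi^u_{T\to1}(X_T)\big)}^2,\\
 \widetilde J_n(u)&\coloneqq\E_n\norm[\big]{R\big(X_T+(1-T)u_T(X_T)\big)}^2.
\end{align*}
A velocity error $e$ that persists for the remaining time $1-T$ displaces the endpoint by $(1-T)e$. This gives the following identity.

\begin{proposition}\label{prop:identity}
Under Assumption~\ref{ass:residual}, let $u$ be as in \eqref{eq:field} and set $e\coloneqq(g(X_T)-Y_I)/\sigma_T$. Then
\begin{equation}\label{eq:identity}
 F_n(u)+\lambda\widetilde J_n(u)\doteq
 \underbrace{\E_n\big[\norm e^2+\lambda(1-T)^2\norm{Ae}^2\big]}_{\text{Reweighted loss}}
 +\underbrace{2\lambda\smin\E_n\big[(1-T)\ip{Ae,AZ}\big]}_{\text{Noise correlation}}.
\end{equation}
\end{proposition}

\section{Penalised flow matching in affine classes as weighted least squares}\label{sec:affine}
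We first take $g$ to be constant.

\begin{assumption}\label{ass:affine}
The operator $W$ from a Hilbert space $\mathcal E$ to $\Hs$ is bounded and linear, with $W^*W\ge c_W^2\Id$ for some $c_W>0$. The hypothesis class consists of the fields $u^\theta$, $\theta\in\mathcal E$, given by \eqref{eq:field} with $g\equiv W\theta$.
\end{assumption}
The law of $T$ enters only through
\[
 \kappa_\sigma\coloneqq\E\big[\sigma_T^{-2}\big]\in[1,\smin^{-2}],
 \qquad
 \beta_\sigma\coloneqq\E\big[(1-T)^2\sigma_T^{-2}\big]\in[0,1].
\]
These constants define a weight on $\Hs$ and its Gram operator on $\mathcal E$,
\[
 Q_\lambda\coloneqq\kappa_\sigma\Id+\lambda\beta_\sigma A^*A,
 \qquad
 G_\lambda\coloneqq W^*Q_\lambda W=\kappa_\sigma W^*W+\lambda\beta_\sigma W^*A^*AW.
\]

\begin{theorem}[{\citealp[Theorem~4.3]{kgl}}]\label{thm:main}
Grant Assumptions~\ref{ass:residual} and~\ref{ass:affine}. For every $\lambda\ge0$, the unique minimiser of $F_n(u^\theta)+\lambda J_n(u^\theta)$ is, almost surely,
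\begin{equation}\label{eq:theta}
 \widehat\theta_{n,\lambda}=G_\lambda^{-1}W^*Q_\lambda\bar Y_n
 =G_\lambda^{-1}\big(\kappa_\sigma W^*\bar Y_n+\lambda\beta_\sigma W^*A^*f\big).
\end{equation}
With $B_\lambda^2\coloneqq\norm{W\E\widehat\theta_{n,\lambda}-m_\nu}^2$ and $V_\lambda\coloneqq\kappa_\sigma^2\norm{WG_\lambda^{-1}W^*\Sigma_\nu^{1/2}}_\HS^2$,
\[
 \Risk_n(\lambda)<\Risk_n(0)
 \quad\text{if and only if}\quad
 B_\lambda^2-B_0^2<\frac{V_0-V_\lambda}{n}.
\]
\end{theorem}

The first formula in \eqref{eq:theta} says that $W\widehat\theta_{n,\lambda}$ is the projection of $\bar Y_n$ onto the range of $W$, orthogonal for the inner product $\ip{\cdot,Q_\lambda\cdot}$. Varying $\lambda$ changes the direction of this projection and nothing else. Hence no penalty weight creates bias when $m_\nu$ lies in the range of $W$, and the penalty has no effect at all when $W$ is onto.

\section{Geometric bounds from a single coupling}\label{sec:geometry}
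For nonlinear fields, the generated laws are no longer translates of one another. Their error is instead split according to the constraint set. Let $P,\nu\in\Ptwo(\Hs)$ and let $\M\subset\Hs$ be closed with $\nu(\M)=1$. Suppose that a Borel map $\pi$ assigns to $P$-almost every $x$ a nearest point of $\M$. The normal error, the tangential error and the remainder are
\[
 \mathcal N\coloneqq\int\norm{x-\pi(x)}^2\dd P(x),\qquad
 \mathcal T\coloneqq W_2^2(P\circ\pi^{-1},\nu),\qquad
 \mathcal C\coloneqq W_2^2(P,\nu)-\mathcal N-\mathcal T.
\]

\begin{theorem}[{\citealp[Proposition~3.3 and Theorem~3.5]{kgl}}]\label{thm:geometry}
We always have $|\mathcal C|\le2\sqrt{\mathcal N\mathcal T}$, and $\mathcal C=0$ if $\M$ is affine. Let $\chi,r\ge0$ with $\chi r<1$, and suppose that for $P$-almost every $x$ and all $y\in\M$,
\begin{equation}\label{eq:curved}
 \norm{x-\pi(x)}\le r,\qquad
 |\ip{x-\pi(x),y-\pi(x)}|\le\frac\chi2\norm{x-\pi(x)}\,\norm{y-\pi(x)}^2.
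\end{equation}
Then $|\mathcal C|\le\chi r\,\mathcal T$.
\end{theorem}
The next section uses the affine case. The other two bounds come from the same decomposition, and the proof is a condensed form of the original one.

\section{Penalised flow matching with fixed features and the noise correlation}\label{sec:features}
When $g$ depends on the state, the error $e$ depends on $Z$ and the last term of \eqref{eq:identity} becomes active. Let $\Hs=\mathbb R^d$ and $f=0$. Write $\Pi$ and $N$ for the orthogonal projections onto $\ker A$ and $(\ker A)^\perp$, and put $\xi\coloneqq NZ$.

\begin{assumption}\label{ass:features}
The maps $\phi\colon\ker A\to\mathbb R^p$ and $\psi\colon(\ker A)^\perp\to\mathbb R^q$ are Lipschitz, and $\psi(ax)=a\psi(x)$ for $a\ge0$. The hypothesis class consists of the fields \eqref{eq:field} with
\[
 g(x)=B\phi(\Pi x)+D\psi(Nx),
\]
where $B\colon\mathbb R^p\to\ker A$ and $D\colon\mathbb R^q\to(\ker A)^\perp$ are linear. The matrices $\E_n[\sigma_T^{-2}\phi(\Pi X_T)\phi(\Pi X_T)^*]$ and $H\coloneqq\E[\psi(\xi)\psi(\xi)^*]$ are positive definite, and $C\coloneqq\E[\xi\psi(\xi)^*]\neq0$.
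\end{assumption}
Following \citet{kgl}, in this section $\widehat u_{n,\lambda}$ minimises $F_n+\lambda\widetilde J_n$, while samples are generated by the exact flow. Put $a_k\coloneqq\E(1-T)^k$ and $\ell\coloneqq\int_0^1\sigma_t^{-1}\dd t$.

\begin{theorem}[{\citealp[Theorem~5.4]{kgl}}]\label{thm:features}
Under Assumptions~\ref{ass:residual} and~\ref{ass:features}, the difference $W_2^2(P^{\widehat u_{n,\lambda}},\nu)-W_2^2(P^{\widehat u_{n,0}},\nu)$ is almost surely equal to a number $\Delta(\lambda)$ that depends neither on the observations nor on $n$. As $\lambda\downarrow0$,
\[
 \Delta(\lambda)=-c\lambda+\mathcal O(\lambda^2),
 \qquad c\coloneqq2\smin^3a_1\ell\,\norm{ACH^{-1/2}}_\HS^2>0.
\]
In particular, $\Risk_n(\lambda)=\Risk_n(0)-c\lambda+\mathcal O(\lambda^2)$.
\end{theorem}
Every sufficiently small $\lambda>0$ thus strictly lowers the error for almost every training sample. It strictly lowers the risk whenever $\Risk_n(0)$ is finite, which the original comparison of risks also presupposes.

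\section{Discussion and limitations}\label{sec:discussion}
Identity \eqref{eq:identity} separates two ways in which a penalty acts. Its first term changes the inner product of the regression. This is the only effect in the affine class, where it trades bias for variance. Its second term rewards velocity errors that point against the constraint violation of the terminal noise. This drives the first-order gain for fixed features.

The argument uses the affine noise schedule, which makes the paths straight, and the affine residual, which turns an endpoint error into a residual linearly. Both belong to the setting of the original main theorem. We make no claim for nonlinear residuals, or for the exact endpoint penalty when the model trajectories are curved.

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:fm}}\label{app:fm}
\begin{proof}[Proof of Proposition~\ref{prop:identity}]
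Subtracting \eqref{eq:line} with $y=Y_I$ from \eqref{eq:field} gives $u_T(X_T)=\dot X+e$. Conditional expectation is an orthogonal projection in $L^2$, so $F_n(u)\doteq\E_n\norm e^2$. As the training path is a line, the Euler step ends at
\[
 X_T+(1-T)(\dot X+e)=X_1+(1-T)e=Y_I+\smin Z+(1-T)e.
\]
Since $AY_I=f$, the residual there is $\smin AZ+(1-T)Ae$. Expanding its squared norm gives \eqref{eq:identity}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:affine}}\label{app:affine}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:line} with $y=W\theta$, the lines $t\mapsto tW\theta+\sigma_tz$ are trajectories of $u^\theta$. One passes through each $(t,x)$, because $\sigma_t>0$. The Euler step is therefore exact, so $J_n(u^\theta)=\widetilde J_n(u^\theta)$, and $P^{u^\theta}=\Law(W\theta+\smin Z)$.

The error $e=(W\theta-Y_I)/\sigma_T$ does not involve the centred noise $Z$, so the last term of \eqref{eq:identity} vanishes. Integrating out $T$ and completing the square,
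\[
 F_n(u^\theta)+\lambda J_n(u^\theta)
 \doteq\frac1n\sum_{i=1}^n\ip[\big]{W\theta-Y_i,\,Q_\lambda(W\theta-Y_i)}
 \doteq\norm[\big]{G_\lambda^{1/2}\big(\theta-G_\lambda^{-1}W^*Q_\lambda\bar Y_n\big)}^2,
\]
where $G_\lambda\ge\kappa_\sigma c_W^2\Id$ has a bounded inverse. Together with $A\bar Y_n=f$, this proves \eqref{eq:theta} and uniqueness.

For the risk, we use twice that $\E\norm{a+\zeta}^2=\norm a^2+\E\norm\zeta^2$ for fixed $a$ and centred $\zeta$. First, every coupling of $Z$ and $Y\sim\nu$ satisfies
\[
 \E\norm{W\theta+\smin Z-Y}^2=\norm{W\theta-m_\nu}^2+\E\norm{\smin Z-(Y-m_\nu)}^2.
\]
Taking the infimum gives $W_2^2(P^{u^\theta},\nu)=\norm{W\theta-m_\nu}^2+K$, with $K<\infty$ independent of $\theta$. Second, by \eqref{eq:theta} the centred part of $W\widehat\theta_{n,\lambda}$ is $L(\bar Y_n-m_\nu)$, where $L\coloneqq\kappa_\sigma WG_\lambda^{-1}W^*$. Its second moment is the trace of its covariance, $\Tr(L\Sigma_\nu L^*)/n=V_\lambda/n<\infty$. Hence
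\[
 \Risk_n(\lambda)=K+B_\lambda^2+\frac{V_\lambda}{n},
\]
and subtracting the case $\lambda=0$ gives the criterion.
\end{proof}

\subsection{Proofs of Section~\ref{sec:geometry}}
\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
For a coupling $(X,Y)$ of $P$ and $\nu$, put $U\coloneqq X-\pi(X)$ and $S\coloneqq\pi(X)-Y$. With infima over these couplings,
\[
 \E\norm U^2=\mathcal N,\qquad
 \inf\E\norm{U+S}^2=W_2^2(P,\nu),\qquad
 \inf\E\norm S^2=\mathcal T.
\]
The last equality holds because every coupling of $P\circ\pi^{-1}$ and $\nu$ is the law of some such $(\pi(X),Y)$: given its first coordinate, draw $X$ from the regular conditional distribution of $P$ given $\pi$.

The triangle inequality in $L^2$ yields $|W_2(P,\nu)-\sqrt{\mathcal T}|\le\sqrt{\mathcal N}$, and $Y\in\M$ yields $W_2(P,\nu)\ge\sqrt{\mathcal N}$. Thus $|\sqrt{\mathcal N}-\sqrt{\mathcal T}|\le W_2(P,\nu)\le\sqrt{\mathcal N}+\sqrt{\mathcal T}$, and squaring proves the first bound. Next,
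\[
 \E\norm{U+S}^2=\mathcal N+\E\norm S^2+2\E\ip{U,S}.
\]
The last term is zero for affine $\M$, and at most $\chi r\,\E\norm S^2$ in absolute value under \eqref{eq:curved}. Taking infima proves the other two claims.
\end{proof}

\subsection{Proofs of Section~\ref{sec:features}}
\begin{proof}[Proof of Theorem~\ref{thm:features}]
Since $NX_T=\sigma_T\xi$ and $\psi$ is homogeneous, the error has the components $\Pi e=(B\phi(\Pi X_T)-Y_I)/\sigma_T$ and $Ne=D\psi(\xi)$. Identity \eqref{eq:identity} becomes
\[
 F_n+\lambda\widetilde J_n\doteq\E_n\norm{\Pi e}^2
 +\ip[\big]{D,(\Id+\lambda a_2A^*A)DH}_\HS+2\lambda\smin a_1\ip{D,A^*AC}_\HS.
\]
By Assumption~\ref{ass:features}, this is a strictly convex quadratic in $B$ plus a strictly convex quadratic in $D$. The optimal $B$ does not depend on $\lambda$, and completing the square in $D$ gives
\begin{equation}\label{eq:D}
 D_\lambda=-\lambda\smin a_1(\Id+\lambda a_2A^*A)^{-1}A^*ACH^{-1}
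 =-\lambda\smin a_1A^*ACH^{-1}+\mathcal O(\lambda^2).
\end{equation}

The two components of the fitted trajectory from $Z$ solve separate equations, and the one in $\ker A$ does not involve $\lambda$. Write the other as $\sigma_ty_t$. By \eqref{eq:field} and homogeneity, $\sigma_t\dot y_t=D_\lambda\psi(y_t)$ and $y_0=\xi$. In particular, $y_t\equiv\xi$ when $\lambda=0$. The affine case of Theorem~\ref{thm:geometry}, with $\M=\ker A$, now shows that the difference of the squared distances is
\[
 \Delta(\lambda)=\smin^2\,\E\big[\norm{y_1}^2-\norm\xi^2\big]
 =2\smin^2\,\E\int_0^1\ip{y_t,D_\lambda\psi(y_t)}\frac{\dd t}{\sigma_t},
\]
which does not involve the observations.

As $\psi$ is Lipschitz with $\psi(0)=0$, we have $\norm{\dot y_t}\le b\lambda\norm{y_t}$ for a deterministic constant $b$. Gr\"onwall's inequality gives $\norm{y_t-\xi}\le(\exp(b\lambda)-1)\norm\xi$ on $[0,1]$. Replacing $y_t$ by $\xi$ therefore changes the integrand by $\mathcal O(\lambda^2)\norm\xi^2$, uniformly in $t$ and $\xi$. With \eqref{eq:D} and $\E\norm\xi^2<\infty$, we obtain
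\[
 \Delta(\lambda)=2\smin^2\ell\,\ip{C,D_\lambda}_\HS+\mathcal O(\lambda^2)=-c\lambda+\mathcal O(\lambda^2).
\]
Finally, $a_1>0$ because $T$ has a density, and $AC\neq0$ because $C\neq0$ takes values in $(\ker A)^\perp$. Hence $c>0$.
\end{proof}

\end{document}
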